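# ON DISTRIBUTION-FREE ERROR BOUNDS FOR DISCRETE DENSITIES ESTIMATED FROM NOISY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probability density on the integers is to be estimated from $n$ observations corrupted by additive noise with a known density. For noise with a finite mean, it is shown that a uniform error of order $n^{-1/2}$ is attainable over all densities if and only if the noise density has a bounded convolution inverse. No weaker moment condition suffices: for each $\alpha<1$, a noise with a bounded inverse and a finite moment of order $\alpha$ is constructed for which the best rate is $(\log n/n)^{1/2}$. Distribution-free exponential bounds are given for every noise that leaves the density identifiable. Under a moment condition, the best rates are also found when the characteristic function of the noise has zeros of finite order.

## I. INTRODUCTION

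Counts and quantized signals are often recorded with errors, and little may be known in advance about the quantity being measured. It is then useful to have error bounds that depend on the noise alone. In this paper we ask which noises admit such bounds, and how small the bounds can be.

We observe $Y_i=X_i+Z_i$, $1\le i\le n$, where all the $X_i$ and $Z_i$ are independent and integer valued. The $X_i$ have an unknown density $f$. The $Z_i$ have a known density $g$ with characteristic function $\varphi$. Thus the $Y_i$ have density $h=f*g$, and we write $h_n$ for their empirical density. A sequence $\xi$ is an *inverse* of $g$ if $\xi*g=\delta$, the unit mass at zero.

Devroye and Wise [1, Theorem 1] studied the estimate $f_n=\xi*h_n$. (See also [2]; our comparisons refer to the text of [1].) When $C=\sum_y|\xi(y)|$ is finite, they proved that

$$P\Big\{\sup_x|f_n(x)-f(x)|\ge\varepsilon\Big\}\le 2C_1\exp\left(-\frac{n\varepsilon^2}{2C^2}\right)\tag{1}$$

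with a universal constant $C_1$, and they gave an exponential bound for $\sum_x|f_n(x)-f(x)|$. Finiteness of $C$ excludes every noise for which $\varphi$ has a zero. When only $D=\sup_y|\xi(y)|$ is finite, their bound on the uniform error has constants that depend on $f$.

We improve this theorem as follows.

- If the noise has a finite mean, $C$ can be replaced by $D$ in (1), after adding to $\varepsilon$ an explicit term of order $n^{-1/2}$ that does not depend on $f$ (Theorem 1).
- A distribution-free exponential bound holds for a modified estimate whenever $\varphi$ vanishes on no interval. This condition is necessary. If $D<\infty$, the bound has the form $K\varepsilon^{-1}\exp(-cn\varepsilon^2)$ (Theorem 2).
- Under any moment condition weaker than a finite mean, there are noises with $D<\infty$ for which no estimate satisfies a bound of the form (1) (Theorem 3).
- If the largest order of a zero of $\varphi$ is $m$ and $E|Z_1|^m<\infty$, the minimax rate in $\ell^p$ is exactly $n^{-(1-1/p)/(2m)}$ for $1<p\le\infty$ (Theorem 4).

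The closest later work on this model that we know is that of Roueff and Rydén [3]. They obtain a mean summed squared error of order $1/n$ when $1/\varphi$ is square integrable, and note that this rate may fail otherwise. For Lebesgue densities, noises whose characteristic functions have zeros are treated in [4–6].

For a single value $f(x)$, general results on linear functionals [7–9] express the minimax risk through a modulus of continuity. Passing to many values by a union bound costs a logarithmic factor, as in polyhedral estimation [10] and population recovery [11]. Theorem 2 adapts these ideas to our problem. The main contribution lies in Theorems 1, 3 and 4, which remove the logarithm under moment conditions and show that it cannot be removed in general.

## II. PROPERTIES OF THE FILTERED EMPIRICAL DENSITY

We write $\|\cdot\|_p$ for the norm of $\ell^p(\mathbb Z)$, $\delta_x$ for the unit mass at $x$, and $\hat u(t)=\sum_xu(x)e^{ixt}$. Convolution is associative when one factor is bounded and the others are summable, and we use associativity only in that case. The letters $K$ and $c$ denote positive constants that may depend on $g$ and may change from line to line. The sample space is countable, so every function of the sample is measurable.

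We first recall three inequalities. Let $\xi$ be a sequence with $\|\xi\|_\infty=D$, and let $s>0$. For real $\xi$ and fixed $x$, Hoeffding's inequality [12] gives

$$P\{|\xi*(h_n-h)(x)|\ge s\}\le2\exp(-ns^2/2D^2).\tag{2}$$

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [13] gives

$$P\{\|h_n-h\|_\infty\ge s\}\le2\exp(-ns^2/2).\tag{3}$$

Finally, if a statistic $T$ changes by at most $2D/n$ when one observation is altered, McDiarmid's inequality [14] gives

$$P\{T\ge ET+s\}\le\exp(-ns^2/2D^2).\tag{4}$$

We will apply (4) to $T=\|\xi*(h_n-h)\|_\infty$. The difficulty is to bound $ET$, for which boundedness of $\xi$ is not enough. The next lemma uses the equation that $\xi$ satisfies. Its proof combines a resolvent identity, of a kind familiar in spectral theory, with the dyadic decomposition of Rademacher and Menshov.

**Lemma 1:** Let $q$ be a summable complex sequence with $\mu=\sum_z|z||q(z)|<\infty$. Suppose that $\xi*q=\delta$ and $D=\|\xi\|_\infty<\infty$. Then, for every density $h$ and every $n$,

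$$E\|\xi*(h_n-h)\|_\infty\le\frac{2D+100D^2\mu}{\sqrt n}.\tag{5}$$

Moreover, for all $s>0$,

$$P\{\|\xi*(h_n-h)\|_\infty\ge s\}\le e^{2(1+50D\mu)^2}\exp(-ns^2/4D^2).\tag{6}$$

**Proof:** For a finite interval $I$ of integers, put

$$Q_I(a,b)=\big(1_I(a)-1_I(b)\big)\,q(a-b).$$

For each $z$, at most $2|z|$ pairs $(a,b)$ with $a-b=z$ have exactly one member in $I$. Hence $\sum_{a,b}|Q_I(a,b)|\le2\mu$, whatever the length of $I$. We claim that

$$\xi(x-y)=\sum_{a,b}\xi(x-a)\,Q_I(a,b)\,\xi(b-y),\qquad x\notin I,\ y\in I.\tag{7}$$

The parts of the sum containing $1_I(a)$ and $1_I(b)$ both converge absolutely. The first is $\sum_{a\in I}\xi(x-a)\delta(a-y)=\xi(x-y)$. The second is $\sum_{b\in I}\delta(x-b)\xi(b-y)=0$. This proves (7).

Let $e_1,\dots,e_n$ be independent symmetric signs, independent of the sample. By symmetrization [15, Lemma 2.3.1], the left side of (5) is at most $(2/n)ES$, where

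$$S=\sup_x\Big|\sum_{i=1}^ne_i\,\xi(x-Y_i)\Big|.$$

Condition on the sample and renumber it so that $Y_1\le\dots\le Y_n$. For a nonempty set $B$ of consecutive indices, let $I$ be the smallest interval containing $\{Y_i:i\in B\}$, and put

$$S_B=\sup_{x\notin I}\Big|\sum_{i\in B}e_i\,\xi(x-Y_i)\Big|.$$

By (7),

$$S_B\le D\sum_{a,b}|Q_I(a,b)|\,\Big|\sum_{i\in B}e_i\,\xi(b-Y_i)\Big|.$$

For complex numbers $c_i$ we have $E|\sum e_ic_i|^4\le3(\sum|c_i|^2)^2$. Minkowski's inequality therefore gives

$$(ES_B^4)^{1/4}\le2\cdot3^{1/4}D^2\mu\,|B|^{1/2}.\tag{8}$$

Choose $N=2^J$ with $n\le N<2n$. For $0\le l\le J$, call the nonempty sets $\{(j-1)2^l+1,\dots,j2^l\}\cap\{1,\dots,n\}$ the blocks of level $l$. There are at most $N2^{-l}$ of them.

For each $x$, the set $\{i:Y_i<x\}$ is an initial segment, so it is a disjoint union of blocks with at most one from each level. The same is true of the final segment $\{i:Y_i>x\}$. The point $x$ lies outside the interval $I$ of each of these blocks. Thus

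$$S\le D\Big[\sum_x\Big(\sum_{i:Y_i=x}e_i\Big)^2\Big]^{1/2}+2\sum_{l=0}^J\ \max_{B\text{ of level }l}S_B.$$

The first term has expectation at most $D\sqrt n$. Bounding each maximum by $(\sum_BS_B^4)^{1/4}$ and using (8), we obtain

$$ES\le D\sqrt n+4\cdot3^{1/4}D^2\mu\sum_{l=0}^J(N2^{-l})^{1/4}2^{l/2}
\le D\sqrt n+\frac{4\cdot3^{1/4}\sqrt2}{1-2^{-1/4}}\,D^2\mu\sqrt n.$$

The last fraction is less than 50, and (5) follows. Inequality (6) follows from (4), (5) and the inequality $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$. Q.E.D.

Some of our estimates are designed for a given accuracy $\eta$. The following form of Lepskii's device [16] merges them into one estimate, which is itself a density.

**Lemma 2:** Suppose that an estimate $\tilde f_\eta$ is given for each $\eta\in\{1/2,1/4,\dots\}$. There is a density-valued estimate $f_n$ with the following property. If $f$ is a density, $n^{-1/2}<\varepsilon\le1$, and $\|\tilde f_\eta-f\|_\infty<\eta$ for all these $\eta>\varepsilon/4$, then $\|f_n-f\|_\infty<\varepsilon$.

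**Proof:** Let $J^*$ be the largest $J\in\{0,\dots,n\}$ for which some density is at distance less than $\eta$ from $\tilde f_\eta$ for all $\eta\ge2^{-J}$. Let $f_n$ be such a density.

Given $\varepsilon$, choose $J$ with $\varepsilon/4<2^{-J}\le\varepsilon/2$. Then $4^J<16n\le4^{n+1}$, so $J\le n$. The hypothesis on $f$ gives $J^*\ge J$. Hence both $f$ and $f_n$ are at distance less than $2^{-J}$ from $\tilde f_{2^{-J}}$. Q.E.D.

## III. ERROR BOUNDS IN THE PRESENCE OF ADDITIVE NOISE

Let

$$R_n=\inf_{f_n}\sup_fE\|f_n-f\|_\infty,$$

where the infimum is over all estimates and the supremum is over all densities on the integers. Put $\gamma=\max_xg(x)=g(x_0)$. We will use Wiener's theorem [17]: a summable sequence whose transform has no zero has a summable inverse.

If $\xi$ is a bounded inverse of $g$, then $\xi*h=f$. Applying (4) and Lemma 1 with $q=g$, we obtain our first theorem.

**Theorem 1:** Suppose that $\mu=E|Z_1|<\infty$. Let $\xi$ be any inverse of $g$ with $D=\|\xi\|_\infty<\infty$, and let $f_n=\xi*h_n$. Then, for all $f$, $n$ and $\varepsilon>0$,

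$$P\left\{\|f_n-f\|_\infty\ge\varepsilon+\frac{2D+100D^2\mu}{\sqrt n}\right\}\le\exp\left(-\frac{n\varepsilon^2}{2D^2}\right)$$

and

$$P\{\|f_n-f\|_\infty\ge\varepsilon\}\le e^{2(1+50D\mu)^2}\exp\left(-\frac{n\varepsilon^2}{4D^2}\right).$$

In particular, $R_n=O(n^{-1/2})$.

For a general noise we use approximate inverses. For $0\le\varepsilon<1$, let

$$D(\varepsilon)=\inf\{\|\xi\|_\infty:\ \xi\text{ real and bounded},\ \|\xi*g-\delta\|_\infty\le\varepsilon\},$$

where $\inf\emptyset=\infty$. This function is nonincreasing, and $D(\varepsilon)\ge1-\varepsilon$. A uniformly bounded sequence of $\xi$'s has a pointwise convergent subsequence, along which $\xi*g$ converges pointwise by dominated convergence. It follows that a finite infimum is attained, and that $D(\varepsilon)\uparrow D(0)$ as $\varepsilon\downarrow0$. Notice that $D(0)<\infty$ exactly when $g$ has a bounded inverse.

The next two lemmas are versions, for our problem, of the duality between linear estimates and Le Cam's two-point bounds [8, 9].

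**Lemma 3:** Let $0<\varepsilon<1$. If $0<d<D(\varepsilon)$, there is a real sequence $u$ of finite support with

$$u(0)>\varepsilon\|u\|_1+d\|u*g\|_1.\tag{9}$$

If $\varphi$ vanishes on no interval, then $D(\varepsilon)<\infty$.

**Proof:** Suppose that no such $u$ exists. Give $\ell^1\times\ell^1$ the norm $\varepsilon\|u\|_1+d\|v\|_1$. The functional $(u,u*g)\mapsto u(0)$, defined for $u$ of finite support, then has norm at most one. By the Hahn–Banach theorem it extends to a functional

$$(u,v)\mapsto(\zeta*u)(0)+(\xi*v)(0),\qquad\|\zeta\|_\infty\le\varepsilon,\quad\|\xi\|_\infty\le d.$$

Taking $u=\delta_x$ for each $x$ shows that $\zeta+\xi*g=\delta$. Thus $D(\varepsilon)\le d$, a contradiction.

Now suppose that $D(\varepsilon)=\infty$. By (9), for $d=1,2,\dots$ there are $u_d$ with $u_d(0)=1$, $\|u_d\|_1<1/\varepsilon$ and $\|u_d*g\|_1<1/d$. A subsequence converges pointwise to a summable $u$ with $u(0)=1$ and $u*g=0$. The continuous function $\hat u$ is nonzero on some interval, and $\varphi$ vanishes there. Q.E.D.

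**Lemma 4:** Let $u\ne0$ be real and of finite support, with $\|u\|_1\le1/8$. There are two densities $f_+$ and $f_-$ such that, for every $n$, every estimate $f_n$ and every $1\le p\le\infty$,

$$\max_{f\in\{f_+,f_-\}}P\{\|f_n-f\|_p\ge\|u\|_p\}\ge\frac14\exp\left(-\frac{16\,n\|u*g\|_1^2}{\gamma}\right).$$

**Proof:** Let $s=\sum_xu(x)$, so that $|s|\le\|u*g\|_1\le\|u\|_1$. Choose $x_1$ outside the support of $u$, and put $u'=u-s\delta_{x_1}$, $v=u'*g$ and $t=\|v\|_1$. Then

$$\sum_xu'(x)=0,\qquad\|u'\|_1\le\tfrac14,\qquad\|u'\|_p\ge\|u\|_p,\qquad t\le2\|u*g\|_1.$$

Define

$$f_0(x)=\frac{|u'(x)|}{2\|u'\|_1}+\frac{|v(x+x_0)|}{2t},\qquad f_\pm=f_0\pm u',$$

replacing the second fraction by $\delta(x)/2$ if $t=0$. These are densities, since $f_0\ge2|u'|$.

The density $h_0=f_0*g$ satisfies $h_0\ge2|v|$ and $2th_0\ge\gamma|v|$. Hence $\sum v^2/h_0\le2t^2/\gamma$, the sum being over the support of $h_0$. Since $\sqrt{1-a}\ge e^{-a}$ for $0\le a\le1/4$, Jensen's inequality gives

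$$\sum\sqrt{(h_0+v)(h_0-v)}\ge\sum h_0\,e^{-v^2/h_0^2}\ge e^{-2t^2/\gamma}.$$

Let $P_\pm$ be the laws of the sample under $f_\pm$. The two events $\{\|f_n-f_\pm\|_p<\|u\|_p\}$ are disjoint. The sum of the two error probabilities is therefore at least

$$\sum\min(P_+,P_-)\ge\frac12\Big(\sum\sqrt{P_+P_-}\Big)^2\ge\frac12e^{-4nt^2/\gamma},$$

where the first step is the Cauchy–Schwarz inequality. Q.E.D.

Since $h(x+x_0)\ge\gamma f(x)$, the value $f(x)$ is small wherever $h(x+x_0)$ is small. This suggests clipping the linear estimate. For $0<\eta\le1/2$, let $\xi$ attain $D(\eta/2)$, and put

$$\tilde f_\eta(x)=\min\left\{\big(\xi*h_n(x)\big)_+,\ \frac{h_n(x+x_0)}{\gamma}\right\}.\tag{10}$$

**Theorem 2:** Suppose that $\varphi$ vanishes on no interval, and let $f_n$ be obtained from (10) by Lemma 2. Then, for all $f$, $n$ and $0<\varepsilon\le1$, we have $D(\varepsilon/8)<\infty$ and

$$P\{\|f_n-f\|_\infty\ge\varepsilon\}\le\frac{40}{\gamma\varepsilon}\exp\left(-\frac{\gamma^2\,n\varepsilon^2}{256\,D(\varepsilon/8)^2}\right).\tag{11}$$

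Conversely, for every noise, every estimate $f_n$ and $0<\varepsilon<1/8$,

$$\sup_fP\{\|f_n-f\|_\infty\ge\varepsilon\}\ge\frac14\exp\left(-\frac{16\,n\varepsilon^2}{\gamma\,D(8\varepsilon)^2}\right).\tag{12}$$

**Proof:** Finiteness follows from Lemma 3. Fix $\eta$. The set $A=\{x:h(x+x_0)\ge\gamma\eta/2\}$ has at most $2/(\gamma\eta)$ elements. Suppose that

$$\|h_n-h\|_\infty<\frac{\gamma\eta}2\qquad\text{and}\qquad|\xi*(h_n-h)(x)|<\frac\eta2\ \text{ for all }x\in A.\tag{13}$$

For $x\notin A$, both $f(x)$ and $\tilde f_\eta(x)$ lie between $0$ and $\eta/2+\|h_n-h\|_\infty/\gamma$, which is less than $\eta$. For $x\in A$ we have $|\xi*h_n(x)-f(x)|<\eta$, because $\|\xi*h-f\|_\infty\le\eta/2$. Also, the second term of the minimum in (10) exceeds $f(x)-\eta/2$. Thus (13) implies $\|\tilde f_\eta-f\|_\infty<\eta$.

By (2), (3) and $D(\eta/2)\ge3/4$, the probability that (13) fails is at most

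$$2\exp\left(-\frac{n\gamma^2\eta^2}8\right)+\frac4{\gamma\eta}\exp\left(-\frac{n\eta^2}{8D(\eta/2)^2}\right)\le\frac5{\gamma\eta}\exp\left(-\frac{n\gamma^2\eta^2}{16D(\eta/2)^2}\right).$$

The sum of $1/\eta$ over the dyadic $\eta>\varepsilon/4$ is less than $8/\varepsilon$. Lemma 2 now gives (11) when $n\varepsilon^2>1$. Otherwise the right side of (11) exceeds one.

For (12), let $0<d<D(8\varepsilon)$. Apply Lemma 3 with $8\varepsilon$ in place of $\varepsilon$, and scale $u$ so that $u(0)=\varepsilon$. Then $\|u\|_1<1/8$ and $\|u*g\|_1<\varepsilon/d$. Apply Lemma 4 and let $d\uparrow D(8\varepsilon)$. Q.E.D.

We will need one more observation. Suppose that $q$ is summable and $\hat q(t_0)=0$. Let $b_L(x)=e^{-it_0x}1_I(x)/L$, where $I=\{0,\dots,L-1\}$. Then

$$b_L*q(y)=\frac{e^{-it_0y}}L\sum_zq(z)e^{it_0z}\big(1_I(y-z)-1_I(y)\big),$$

and so

$$\|b_L*q\|_1\le2\sum_z|q(z)|\min(1,|z|/L)\to0\quad\text{as }L\to\infty.\tag{14}$$

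We can now say exactly what the hypotheses $C<\infty$ and $D<\infty$ of [1] are needed for.

**Corollary 1:**

(a) If $\varphi$ vanishes on no interval, the estimate of Theorem 2 satisfies, for all $f$ and $\varepsilon>0$,

$$P\{\|f_n-f\|_1\ge\varepsilon\}\le K_1\exp(-K_2n),\tag{15}$$

where $K_1,K_2>0$ depend on $\varepsilon$, $f$ and $g$. Hence $\|f_n-f\|_1\to0$ with probability one. If $\varphi$ vanishes on an interval, no estimate is consistent for all $f$.

(b) Some estimate satisfies (15) for all $f$ and $\varepsilon$, with $K_2$ independent of $f$, if and only if $g$ has a summable inverse.

(c) Some estimate satisfies $\sup_fP\{\|f_n-f\|_\infty\ge\varepsilon\}\le K(\varepsilon)e^{-cn\varepsilon^2}$ for all $n$ and $0<\varepsilon\le1$, with $c>0$ and $K(\varepsilon)<\infty$, if and only if $g$ has a bounded inverse.

**Proof:** (a) Since $f_n$ is a density,

$$\|f_n-f\|_1=2\sum_x(f(x)-f_n(x))_+\le2\sum_x\min\{f(x),\|f_n-f\|_\infty\}.$$

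Choose $\eta\le1$ with $2\sum_x\min\{f(x),\eta\}<\varepsilon$, and apply (11) at $\eta$. This gives (15), and the Borel–Cantelli lemma gives the convergence.

If $\varphi$ vanishes on an interval, take a nonzero smooth, real, even, periodic function supported in the zero set of $\varphi$. Its Fourier coefficients form a real summable $u\ne0$ with $u*g=0$, and hence with $\sum_xu(x)=0$. The normalized positive and negative parts of $u$ are different densities with the same $h$.

(b) If $C=\|\xi\|_1<\infty$, then $\|\xi*h_n-f\|_1\le C\|h_n-h\|_1$. Also $E\|h_n-h\|_1\to0$ by dominated convergence. Inequality (4), applied to $\|h_n-h\|_1$, gives (15) with $K_2=\varepsilon^2/8C^2$.

If there is no summable inverse, $\varphi$ has a zero. The real or the imaginary part of $b_L$ has $\ell^1$ norm at least $1/2$. By (14) there are therefore real $u$ of finite support with $\|u\|_1=1/8$ and $\|u*g\|_1$ arbitrarily small. Letting $n\to\infty$ in Lemma 4 shows that, at $\varepsilon=1/8$, we must have $K_2\le16\|u*g\|_1^2/\gamma$ for each such $u$. This is impossible.

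(c) Sufficiency follows from (11). For necessity, let $n\to\infty$ in (12) to get $D(8\varepsilon)^2\le16/(\gamma c)$, and then let $\varepsilon\downarrow0$. Q.E.D.

With a bounded inverse, each single value $f(x)$ is estimated with mean squared error at most $D^2/n$, whatever the tails of the noise. For the uniform error, (11) gives only

$$R_n=O\big(\sqrt{\log n/n}\big),\tag{16}$$

on taking $\varepsilon$ to be a large multiple of $\sqrt{\log n/n}$. The next theorem shows that (16) cannot be improved in general, and that the moment condition in Theorem 1 is the weakest possible. It is proved in the Appendix.

**Theorem 3:** Let $w\ge0$ be a function on the nonnegative integers with $w(x)/x\to0$ as $x\to\infty$. There is a noise with a bounded inverse and $Ew(|Z_1|)<\infty$ for which $\sqrt n\,R_n\to\infty$.

If $w(x)=x^\alpha$ with $0<\alpha<1$, the noise can be chosen so that, for some $c>0$, all large $n$ and every estimate,

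$$\sup_fP\left\{\|f_n-f\|_\infty\ge c\sqrt{\frac{\log n}n}\right\}\ge\frac12.\tag{17}$$

For this noise, $R_n$ is of exact order $\sqrt{\log n/n}$.

For the noise in (17), the factor $K(\varepsilon)$ in Corollary 1(c) must exceed a fixed positive power of $1/\varepsilon$ along a sequence $\varepsilon\to0$. Thus some polynomial factor is needed in (11).

We now turn to noises for which $\varphi$ has zeros of finite order. The order of a zero is the order of the first derivative of $\varphi$ that does not vanish there.

**Theorem 4:** Let $m\ge1$ be an integer with $E|Z_1|^m<\infty$. Suppose that every zero of $\varphi$ has order at most $m$, and that some zero has order $m$. Then there is a density-valued estimate such that, for all $f$, $n$ and $\varepsilon>0$,

$$P\{\|f_n-f\|_\infty\ge\varepsilon\}\le K\exp(-cn\varepsilon^{2m}).\tag{18}$$

Moreover, for $1<p\le\infty$ and all $n$,

$$c\,n^{-(1-1/p)/(2m)}\le\inf_{f_n}\sup_fE\|f_n-f\|_p\le K\,n^{-(1-1/p)/(2m)}.\tag{19}$$

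**Proof:** As in [1] and [6], we use one-sided expansions of a reciprocal. By Taylor's theorem the zeros of $\varphi$ are isolated. Let $t_j$ be the finitely many zeros in a period and $m_j$ their orders. Put

$$a_j=e^{-it_j},\qquad\Pi(z)=\prod_j(1-a_jz)^{m_j},\qquad r=\sum_jm_j.$$

If $\sum_x(1+|x|)^k|u(x)|<\infty$ for an integer $k\ge1$, and $\hat u(t_j)=0$, then

$$u_1(x)=\sum_{y\le x}a_j^{x-y}u(y)=-\sum_{y>x}a_j^{x-y}u(y)$$

satisfies $\hat u(t)=(1-a_je^{it})\hat u_1(t)$. Using the first expression for $x<0$ and the second for $x\ge0$, we see that $\sum_x(1+|x|)^{k-1}|u_1(x)|<\infty$. By iteration, $\varphi(t)/(1-a_je^{it})^l$ is the transform of a summable sequence for each $l\le m_j$.

The partial fraction expansion

$$\frac1{\Pi(z)}=\sum_j\sum_{l=1}^{m_j}\frac{c_{jl}}{(1-a_jz)^l}\tag{20}$$

shows that $\varphi(t)/\Pi(e^{it})$, extended by continuity, is also such a transform. It has no zero. By Wiener's theorem there is a summable $\omega$ with $\hat\omega(t)\varphi(t)=\Pi(e^{it})$.

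Given $\eta\le1/2$, let $\tau=2^{-r-1}\eta$ and $\rho=1-\tau$. Define the summable sequence $\xi$ by $\hat\xi(t)=\hat\omega(t)/\Pi(\rho e^{it})$, and put $\tilde f_\eta=\operatorname{Re}(\xi*h_n)$. With $z=e^{it}$, the transform of $\xi*g$ is a product of $r$ factors

$$\frac{1-a_jz}{1-\rho a_jz}=1-\frac{\tau a_jz}{1-\rho a_jz}.$$

The coefficients of the last fraction have $\ell^1$ norm one and $\ell^\infty$ norm $\tau$. Expanding the product gives $\|\xi*g-\delta\|_\infty\le2^r\tau=\eta/2$.

Next, write

$$\frac1{(1-\rho a_jz)^l}=\frac1{1-a_jz}\cdot\frac{1-a_jz}{1-\rho a_jz}\cdot\frac1{(1-\rho a_jz)^{l-1}}$$

as an identity of power series. The first factor has coefficients $H_j(y)=a_j^y1_{\{y\ge0\}}$. The coefficients of the other two have $\ell^1$ norms $2$ and $\tau^{1-l}$. Together with (20), this yields

$$\|\tilde f_\eta-f\|_\infty\le\frac\eta2+K\eta^{1-m}W,\qquad W=\max_j\|H_j*(h_n-h)\|_\infty.$$

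Now $H_j$ is a bounded inverse of $\delta-a_j\delta_1$, so (6) gives $P\{W\ge s\}\le Ke^{-ns^2/4}$. If $W<c\varepsilon^m$ with $c$ small enough, then $\|\tilde f_\eta-f\|_\infty<\eta$ for all $\eta>\varepsilon/4$. Lemma 2 gives (18) for $n^{-1/2}<\varepsilon\le1$. The other cases are trivial once $K$ is enlarged.

Integrating (18) gives $E\|f_n-f\|_\infty\le Kn^{-1/(2m)}$. Since $\|f_n-f\|_p\le2^{1/p}\|f_n-f\|_\infty^{1-1/p}$, Jensen's inequality gives the upper bound in (19).

For the lower bound, let $t_0$ be a zero of order $m$. Then $g$ is the convolution of a summable $g_1$ with $m$ copies of $\delta-e^{-it_0}\delta_1$. Let $\beta$ be the $m$-fold convolution of $b_L$ with itself. Then $\|\beta\|_1=1$, the support of $\beta$ has at most $mL$ points, and

$$\|\beta*g\|_1\le(2/L)^m\|g_1\|_1.$$

Rescaling the real or the imaginary part of $\beta$ gives a real $u$ with $\|u\|_1=1/8$ and $\|u*g\|_1\le KL^{-m}$. By Hölder's inequality, $\|u\|_p\ge(mL)^{-(1-1/p)}/8$. Apply Lemma 4 with $L=\lceil n^{1/(2m)}\rceil$. Q.E.D.

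**Corollary 2:** If $E|Z_1|<\infty$, the following are equivalent:

(i) $R_n=O(n^{-1/2})$;

(ii) $g$ has a bounded inverse;

(iii) $\varphi$ and $\varphi'$ have no common zero.

**Proof:** Under (i), Markov's inequality gives estimates with $\sup_fP\{\|f_n-f\|_\infty\ge K/\sqrt n\}\le1/8$. By (12), $D(8K/\sqrt n)$ stays bounded as $n\to\infty$, and (ii) follows.

Suppose that $\xi$ is a bounded inverse and $\varphi(t_0)=\varphi'(t_0)=0$. The division step in the last proof gives $g=(\delta-e^{-it_0}\delta_1)*g_1$, with $g_1$ summable and $\hat g_1(t_0)=0$. Then

$$\frac1L=\|b_L*b_L\|_\infty\le\|\xi\|_\infty\|b_L*b_L*g\|_1\le\frac{2\|\xi\|_\infty}L\|b_L*g_1\|_1,$$

which contradicts (14). Thus (ii) implies (iii).

Finally, (iii) implies (i) by Theorem 4 with $m=1$ if $\varphi$ has a zero, and by Wiener's theorem and Theorem 1 if it has none. Q.E.D.

**Practical Considerations:** The estimate in Theorem 1 is the linear estimate of [1] and needs no tuning. The estimate (10) vanishes outside the points $Y_i-x_0$. We make no claim about the cost of finding the sequence $\xi$ in (10), or of the selection in Lemma 2. If $Ee^{\lambda|Z_1|}<\infty$ for some $\lambda>0$, then $\varphi$ is analytic. In that case either $\varphi$ has no zero and Theorem 1 applies, or Theorem 4 applies for some $m$.

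**Example 1:** Let $g(0)=g(1)=1/2$. An inverse is $\xi(y)=(-1)^y$ for $y\ge0$ and $\xi(y)=-(-1)^y$ for $y<0$. No inverse is summable, so (1) does not apply. Theorem 1 gives, for every $f$,

$$P\{\|f_n-f\|_\infty\ge\varepsilon+52/\sqrt n\}\le\exp(-n\varepsilon^2/2).$$

For odd $n$ and all large $x$ we have $|\xi*h_n(x)|\ge1/n$, so this linear estimate is not summable. Thus the $\ell^1$ convergence stated in [1, Corollary 1] requires a modified estimate, such as that of Corollary 1(a).

**Example 2:** Let $g(-1)=g(1)=1/4$ and $g(0)=1/2$. It is noted in [1] that no inverse is bounded. Here $\varphi(t)=\cos^2(t/2)$ has a double zero, and $R_n$ is of exact order $n^{-1/4}$. More generally, for binomial noise with parameters $N$ and $1/2$, the order is $n^{-1/(2N)}$.

**Example 3:** Let $g$ be uniform on $\{0,\dots,N-1\}$, $N\ge2$. All zeros of $\varphi$ are simple, and $1/\varphi$ is not square integrable. The minimax rate is $n^{-1/2}$ in $\ell^\infty$, but only $n^{-1/4}$ in $\ell^2$.

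## APPENDIX

Here we prove Theorem 3. We start from a function with a simple zero at $\pi$ and insert rapid oscillations on intervals approaching $\pi$. The oscillations have a quadratic phase, a classical means of keeping Fourier coefficients small [17, Ch. V]. Constants below do not depend on $k$, $M$, $N$ or $n$.

We may assume that $w$ is defined on $[0,\infty)$ and is concave, nondecreasing and at least one. To see this, replace $w$ by the lower envelope of the lines $1+\sup_y(w(y)-\eta y)+\eta x$, $\eta>0$, which is still $o(x)$. In the power case use $1+x^\alpha$. Then $w$ is subadditive, and

$$w(x)\le w(1/r)(1+rx),\qquad r>0.\tag{A1}$$

Let $\mathcal W$ be the Banach space of sequences with $\sum_xw(|x|)|u(x)|<\infty$. It lies in $\ell^1$, is closed under convolution, and contains the Fourier coefficients of every smooth periodic function.

**The oscillating factors.** Fix smooth real functions $\Phi$ and $\chi$ on $[1,\infty)$ as follows. The function $\Phi$ has compact support in $(1,4)$ and equals $s^2$ on $[2,3]$. The function $\chi$ takes values in $[0,1]$, vanishes outside $[2,3]$ and equals one on $[9/4,11/4]$. Extend them smoothly to the line by

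$$\Phi(1/s)=\Phi(-s)=-\Phi(s),\qquad\chi(1/s)=\chi(-s)=\chi(s),\qquad\Phi(0)=\chi(0)=0.$$

For $M\ge1$ put

$$\sigma_M(s)=\big(1+\sqrt M\chi(s)\big)e^{iM\Phi(s)}.$$

Then $|\sigma_M|\ge1$, $\sigma_M(-s)=\overline{\sigma_M(s)}$, and $\sigma_M(s)=1$ unless $1/4<|s|<4$. The functions

$$F_M(t)=\frac1{2\pi}\int\frac{\sigma_M(s)-1}{is}\,e^{-its}ds,\qquad G_M(t)=\frac1{2\pi}\int is\Big(\frac1{\sigma_M(s)}-1\Big)e^{-its}ds$$

are real. We claim that

$$|F_M(t)|\le K\min\{|t|,\,1,\,M^2/|t|\},\qquad|G_M(t)|\le KM^3(1+|t|)^{-3}.\tag{A2}$$

The $j$th derivative of $1/\sigma_M$ is $O(M^j)$ for $j\le3$, so three integrations by parts give the bound on $G_M$. Since $\sigma_M'=O(M^{3/2})$, one integration by parts gives $|F_M(t)|\le KM^2/|t|$.

For the other bounds we use van der Corput's lemma [18, Ch. VIII, §1.2]. It states that if $\Theta$ is smooth and real with $|\Theta''|\ge\lambda$ on an interval, and $A$ is smooth, then on that interval

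$$\Big|\int Ae^{i\Theta}\Big|\le K\lambda^{-1/2}\Big(\sup|A|+\int|A'|\Big).$$

Write $\sigma_M-1=(e^{iM\Phi}-1)+\sqrt M\chi e^{iM\Phi}$. The first part contributes a bounded amount to $F_M$ and to $F_M'$. The second is supported on four intervals on which $|\Phi''|\ge2$. By the lemma, with $\Theta(s)=M\Phi(s)-ts$, its contributions are bounded as well. Thus $|F_M|,|F_M'|\le K$. Finally,

$$F_M(0)=\frac1\pi\int_0^\infty\operatorname{Im}\sigma_M(s)\,\frac{ds}s=0,$$

because $\operatorname{Im}\sigma_M$ changes sign under $s\mapsto1/s$. This proves (A2).

**The scales.** Choose nondecreasing integers $M_k\ge16$ tending to infinity, and reciprocals of integers $r_k$, such that $r_1\le1/16$, $r_{k+1}\le r_k/16$ and

$$\sum_kM_k^2\,\frac{r_{k+1}}{r_k}<\infty,\qquad\sum_kM_k^3\,r_k\,w(1/r_k)<\infty.\tag{A3}$$

Since $rw(1/r)\to0$ as $r\to0$, we may take $M_k=16k$ and let $r_k$ decrease fast enough. In the power case we take instead

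$$r_k=2^{-4^k},\qquad M_k=\big\lceil16\,r_k^{-(1-\alpha)/4}\big\rceil,\tag{A4}$$

which also satisfy these conditions.

**A signed sequence with a bounded inverse.** Let $B$ be a smooth $2\pi$-periodic function such that $B(-t)=\overline{B(t)}$, $B=1$ on $[-1,1]$, $B(\pi+\theta)=i\theta$ for $|\theta|\le1/4$, and $\pi$ is the only zero in a period. Such a function is obtained by interpolating its logarithm on $(0,\pi)$. Let $b$ be its real sequence of Fourier coefficients.

The quotient $B(t)/(1+e^{it})$ is smooth and has no zero, and $\delta+\delta_1$ has the bounded inverse $(-1)^y1_{\{y\ge0\}}$. Hence $b$ has a real bounded inverse $\zeta$.

Define smooth periodic functions without zeros by

$$S_N(\pi+\theta)=\prod_{k\le N}\sigma_{M_k}(\theta/r_k),\qquad|\theta|\le\pi.$$

The $k$th factor differs from one only for $r_k/4<|\theta|<4r_k$. These sets are disjoint and lie in $|\theta|<1/4$. The Fourier coefficients of $B/S_N$ and of $(S_N-1)/B$ are therefore, respectively,

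$$a_N(x)=b(x)+(-1)^x\sum_{k\le N}r_k^2G_{M_k}(r_kx),\qquad\nu_N(x)=(-1)^x\sum_{k\le N}F_{M_k}(r_kx).$$

The sequence $\zeta*a_N$ has transform $1/S_N$, and $\nu_N*a_N$ has transform $1-1/S_N$. Hence

$$(\zeta+\nu_N)*a_N=\delta.\tag{A5}$$

By (A1) and (A2), the $k$th summand of $a_N$ has norm at most $KM_k^3r_kw(1/r_k)$ in $\mathcal W$. By (A3), $a_N$ converges in $\mathcal W$ to a real sequence $a$.

To bound $\nu_N(x)$, let $j$ be the number of indices $k$ with $r_k|x|>1$. For $k<j$ we have $|x|>1/r_{k+1}$. Thus (A2) and (A3) give

$$\sum_k|F_{M_k}(r_kx)|\le K\Big(\sum_{k<j}M_k^2\frac{r_{k+1}}{r_k}+1+\sum_{k>j}r_k|x|\Big)\le K$$

uniformly in $x$. So $\nu_N$ converges pointwise and boundedly. Passing to the limit in (A5) shows that $a$ has a bounded inverse.

The transform $\hat a$ is the pointwise limit of $B/S_N$. It equals one on $[-1,1]$, and $\hat a(\pi+\theta)=i\theta/\sigma_{M_k}(\theta/r_k)$ for $r_k/4<|\theta|<4r_k$.

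**The noise.** Take a smooth, even, nonnegative function supported in $[-1/2,1/2]$ with integral $2\pi$, and let $\kappa(x)$ be the square of its $x$th Fourier coefficient. Then $\kappa\ge0$, $\kappa(0)=1$ and $\kappa\in\mathcal W$. Also $\hat\kappa$ is nonnegative and vanishes for $1\le|t|\le\pi$. Put

$$d=|a|+\delta,\qquad\check d(x)=d(-x),\qquad v=d*\check d*\kappa.$$

Then $v\in\mathcal W$, $v\ge d$ and $\hat v=|\hat d|^2\hat\kappa\ge0$. Consequently

$$g=\frac{a+v}{1+\hat v(0)}$$

is a density in $\mathcal W$ with $g(0)>0$.

Since $\hat a=1$ wherever $\hat v\ne0$, we have $\varphi=\hat a\,(1+\hat v)/(1+\hat v(0))$. By Wiener's theorem $\delta+v$ has a summable inverse, so $g$ has a bounded inverse. Near $\pi$, $\varphi$ is a constant multiple of $\hat a$. Therefore

$$|\varphi(\pi+\theta)|\le\frac{Kr_k}{\sqrt{M_k}},\qquad|\varphi'(\pi+\theta)|\le K\sqrt{M_k}\qquad\text{for }\ \frac94\le\frac{|\theta|}{r_k}\le\frac{11}4.\tag{A6}$$

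**The lower bound.** Fix a smooth, even $\psi\ge0$ supported on $9/4\le|s|\le11/4$, with integral $2\pi$. The function

$$U(t)=\frac1{2\pi}\int\psi(s)e^{-its}ds$$

is real and rapidly decreasing, with $U(0)=1$. Fix a positive integer $T$ such that $|U(t)|\le1/2$ for $|t|\ge T$.

Given $k$, write $r=r_k$, $M=M_k$, $L=M/r$ and $\Lambda(x)=1+x^2/L^2$. Let $u(x)=(-1)^xU(rx)$, so that $\hat u(\pi+\theta)=\psi(\theta/r)/r$ for $|\theta|\le\pi$. Then $\sum_xu(x)=0$. Also $|u|\le K/\Lambda$, since $r\ge1/L$.

The function $V=\hat u\varphi$ is supported on a set of length $r$ in each period. By (A6), $|V|\le K/\sqrt M$ and $|V'|\le KL/\sqrt M$. Parseval's identity gives

$$\sum_y\Lambda(y)\,(u*g)(y)^2=\frac1{2\pi}\int_0^{2\pi}\Big(|V|^2+\frac{|V'|^2}{L^2}\Big)\le\frac{Kr}M=\frac KL.\tag{A7}$$

For $1\le j\le M$, let $u_j(x)=u(x-jT/r)$. Evaluating at $x=jT/r$ shows that $\|u_j-u_l\|_\infty\ge1/2$ for $l\ne j$. The shifts are at most $TL$, so they change $\Lambda$ by at most the factor $2(1+T^2)$.

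Let $f^{(0)}$ be the density proportional to $1/\Lambda$. Since $\sum_x1/\Lambda(x)\le1+\pi L$, we have $f^{(0)}\ge1/(5L\Lambda)$. Also $h^{(0)}=f^{(0)}*g\ge g(0)f^{(0)}$. By these facts and (A7), there is a constant $K_0\ge1$ such that, for all $j$,

$$|u_j|\le K_0Lf^{(0)},\qquad\sum_y\frac{(u_j*g)(y)^2}{h^{(0)}(y)}\le K_0^2.\tag{A8}$$

Let $n\ge n_k=L^2\log M$, and put

$$\varepsilon=\frac1{2K_0}\sqrt{\frac{\log M}n},\qquad f^{(j)}=f^{(0)}+\varepsilon u_j.$$

By the first part of (A8), the $f^{(j)}$ are densities. For $1\le j\le M$, their mutual distances in $\ell^\infty$ are at least $\varepsilon/2$.

Let $P_j$ be the law of the sample under $f^{(j)}$. The Kullback–Leibler divergence is additive over independent observations and is at most the $\chi^2$ divergence. The second part of (A8) therefore gives

$$\mathrm{KL}(P_j\,\|\,P_0)\le n\varepsilon^2K_0^2=\tfrac14\log M.$$

By Fano's inequality [19], every rule for deciding among $P_1,\dots,P_M$ has average error probability at least

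$$1-\frac{\max_j\mathrm{KL}(P_j\,\|\,P_0)+\log2}{\log M}\ge\frac12,$$

since $M\ge16$. An estimate with error less than $\varepsilon/4$ identifies $j$. Hence, for every estimate and every $n\ge n_k$,

$$\sup_fP\left\{\|f_n-f\|_\infty\ge\frac1{8K_0}\sqrt{\frac{\log M_k}n}\right\}\ge\frac12.$$

Since $M_k\to\infty$, it follows that $\sqrt n\,R_n\to\infty$.

Under (A4), choose $k$ with $n_k\le n<n_{k+1}$. Then $\log n\le\log n_{k+1}\le K4^k$, while $\log M_k\ge c4^k$. This proves (17), and (16) supplies the matching upper bound. Q.E.D.
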